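# Asymptotic risk equivalence between bispectrum estimation and Gaussian white noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bispectrum estimators are often assessed by analogy with two-dimensional Gaussian regression. We prove that, for quadratic loss, this analogy is asymptotically exact. We consider weakly dependent stationary signals with 36 moments and a given positive spectral density, whose bispectrum lies in a Besov ball with $1\le p\le2$ and smoothness $m>2/p-1/2$. Every estimator for an explicit white-noise model can be converted into an estimator based on $T$ samples of the signal. Conversely, every estimator based on the signal can be converted into a white-noise estimator, provided that the dependence bound is large enough. Each conversion costs a factor $1+\epsilon$ in sample size and in risk, plus a remainder $o(T^{-m/(m+1)})$.

This compares the two minimax risks on every subset of the ball. On convex subsets whose Gaussian risk has order $T^{-m/(m+1)}$, their ratio tends to one as $T$, and then the dependence bound, tend to infinity. For $p=2$ the threshold $m=1/2$ is sharp.

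## 1 Introduction

The spectral density of a stationary signal carries no information about phase or about departures from Gaussianity. The bispectrum is the first spectral quantity that does. Its estimation by smoothing goes back to Rosenblatt and Van Ness [2], and higher-order accurate windows are studied in [3].

Touati and Pesquet [1] proposed to threshold the wavelet coefficients of the biperiodogram. Following the approach of [4, 5] for second-order spectra, they compare each coefficient with a Gaussian variable and state the risk bound $(\log T/T)^{m/(m+1)}$ on Sobolev balls. They call this rate near-minimax because it is so in white noise. Such a comparison applies only to rules that treat coefficients separately. It also goes in one direction, so it does not exclude a procedure that does better by exploiting other features of the signal.

The underlying question is whether bispectrum estimation and Gaussian regression are equally difficult. Equivalence in Le Cam's sense is known for the spectral density of a Gaussian process [6] and for nonparametric autoregression [7]. In those models the unknown function determines the likelihood, whereas a bispectrum is far from determining the law of a signal. Recent minimax results for cumulant tensors [8] give rates in spectral norm from independent vectors, with a plug-in application to the bispectrum.

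In this paper we answer the question for quadratic loss, under the dependence and smoothness assumptions of Section 2. The comparison is two-sided and holds for every estimator, pointwise in the bispectrum. It therefore covers arbitrary constraints within the smoothness ball, and it preserves constants even when the optimal procedure is nonlinear and unknown. In particular, at this level of precision, the sample third moments contain all the information needed for minimax estimation. We do not claim equivalence in Le Cam's sense. Our conversions are randomized, depend on the smoothness class, and are not designed to be fast.

Section 2 fixes the setting. Section 3 states the main theorem and proves a stability lemma for Gaussian estimators. Sections 4 and 5 establish the two transfers. Section 6 removes the need to know the spectral density in the minimax upper bound, and Section 7 shows that the smoothness threshold is sharp for $p=2$.

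## 2 Hypotheses and Notations

Let $(X_t)$ be a real, zero-mean, stationary signal with spectral density $f$. Its bispectrum is
$$g(\lambda_1,\lambda_2)=\sum_{u,v\in\mathbf Z}c(u,v)e^{-2i\pi(u\lambda_1+v\lambda_2)},\qquad c(u,v)=E\,X_0X_uX_v .$$
We identify a function with its array of Fourier coefficients. Let $\mathcal H\subset L_2([0,1]^2)$ be the real Hilbert space, with norm $\|\cdot\|$, of real arrays satisfying
$$c(u,v)=c(v,u)=c(-u,v-u).$$
Each orbit of these symmetries contains exactly one lag with $0\le u\le v$, and it has six elements when $0<u<v$. The normalized indicators $e_{uv}$ of the orbits form an orthonormal basis of $\mathcal H$.

The diameter of a lag is $\operatorname{diam}(u,v)=\max(|u|,|v|,|u-v|)$. We write $P_M$ for the projection on lags of diameter at most $M$, and put
$$\|g\|_{(s)}^2=\sum(1+\operatorname{diam}(u,v))^{2s}c(u,v)^2 .$$
Euclidean norms are denoted by $|\cdot|$, $L^q$ norms of random variables by $\|\cdot\|_q$, and relative entropy by $\mathrm{KL}$.

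In place of the cumulant condition of [1], we use Wu's measure of dependence [9]. If $R$ is a function of independent variables $(\omega_j)$, then $R^{(j)}$ is obtained by replacing $\omega_j$ with an independent copy. Fix $\alpha\in(0,1)$.

**Assumption 1** *$X_t=G((\omega_{t+j})_{j\in\mathbf Z})$ for an i.i.d. sequence $(\omega_j)$, $EX_t=0$, and $\delta(i)=\|X_i-X_i^{(0)}\|_{36}$ satisfies*
$$\sum_{i\in\mathbf Z}(1+|i|)^\alpha\delta(i)\le K .$$

Let $\mathcal P(f,K)$ be the class of such signals with spectral density $f$. Let $\mathcal A$ be the Banach algebra of periodic functions with $\|\phi\|_{\mathcal A}=\sum(1+|i|)^\alpha|\hat\phi(i)|<\infty$. Assumption 1 implies $\|X_0\|_{36}\le K$ and, by Lemma 2(ii) below, $\|f\|_{\mathcal A}\le K^2$.

Let $(\psi_{jk})$ be the periodized separable Meyer basis [10], with the constant function included in level $0$. Level $j$ has at most $4^{j+1}$ elements. Their Fourier coefficients are bounded by $C2^{-j}$ and vanish beyond diameter $C2^j$. With $\beta_{jk}$ the wavelet coefficients of $g$, define the Besov ball
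$$\mathcal B=\Big\{g\in\mathcal H:\ \Big(\sum_k|\beta_{jk}|^p\Big)^{1/p}\le C_02^{-jm'}\text{ for all }j\Big\},\qquad m'=m+1-\frac2p .$$

**Assumption 2** *$1\le p\le2$ and $m'>\frac12+\alpha$. The function $f\in\mathcal A$ is even and strictly positive.*

Since $\alpha$ may be taken small, the restriction on smoothness is $m>2/p-1/2$. Balls with $p>2$ are contained in balls with $p=2$. Fix $s\in(\frac12+\alpha,m')$, so that $\mathcal B$ is bounded in $\|\cdot\|_{(s)}$. Put
$$M_*=T^{1/(2m+2)},\qquad r_T=T^{-m/(m+1)}=M_*^2/T=M_*^{-2m}.$$

Multiplication by
$$F(\lambda_1,\lambda_2)=f(\lambda_1)f(\lambda_2)f(\lambda_1+\lambda_2)$$
preserves $\mathcal H$. The Gaussian model $\mathcal G_T$ is
$$Y=g+(6F/T)^{1/2}W,\tag{1}$$
where $W$ is standard white noise on $\mathcal H$. Formally, one observes the coordinates of $F^{-1/2}Y$. By adding and subtracting independent noise, an observation from $\mathcal G_{T_1+T_2}$ can be *split* into independent observations from $\mathcal G_{T_1}$ and $\mathcal G_{T_2}$.

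Estimators may be randomized. For $\Theta\subset\mathcal B$, let $R_T(\Theta,f,K)$ be the minimax value of $E\|\hat g-g\|^2$, given $X_1,\dots,X_T$, over signals in $\mathcal P(f,K)$ with $g\in\Theta$. Let $R_T^G(\Theta,f)$ be the minimax risk over $\Theta$ in (1).

Constants $C,\kappa>0$ may change from line to line. They, and all $o(\cdot)$ terms, are uniform over $g\in\mathcal B$, over the signals and over the estimators considered. Throughout, $T$ is large.

## 3 The equivalence of the risks

**Theorem 1** *Suppose that Assumption 2 holds, and let $0<\epsilon<1$.*

*(a) Fix $K$. For every estimator $\tilde g$ in $\mathcal G_{(1-\epsilon)T}$ there is an estimator $\hat g$, using only the sample third moments of $X_1,\dots,X_T$, such that*
$$E\|\hat g-g\|^2\le(1+\epsilon)E_g\|\tilde g-g\|^2+o(r_T)$$
*for every signal in $\mathcal P(f,K)$ with bispectrum $g\in\mathcal B$.*

*(b) There are a constant $K_\epsilon$ and signals $X^{T,g}\in\mathcal P(f,K_\epsilon)$, $g\in\mathcal B$, with bispectrum exactly $g$, having the following property. For every estimator $\hat g$ based on $T$ samples there is an estimator $\tilde g$ in $\mathcal G_{(1+\epsilon)T}$ such that, for all $g\in\mathcal B$,*
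$$E_g\|\tilde g-g\|^2\le(1+\epsilon)E\|\hat g(X^{T,g})-g\|^2+o(r_T).$$

**Corollary 1** *Under Assumption 2, for every nonempty $\Theta\subset\mathcal B$, possibly depending on $T$, and every fixed $K\ge K_\epsilon$,*
$$\frac{R^G_{(1+\epsilon)T}(\Theta,f)}{1+\epsilon}-o(r_T)\le R_T(\Theta,f,K)\le(1+\epsilon)R^G_{(1-\epsilon)T}(\Theta,f)+o(r_T).$$
*If $\Theta$ is star-shaped and $\liminf R_T^G(\Theta,f)/r_T>0$, then*
$$\lim_{K\to\infty}\limsup_{T\to\infty}\left|\frac{R_T(\Theta,f,K)}{R^G_T(\Theta,f)}-1\right|=0.\tag{2}$$

**Proof:** Take suprema in Theorem 1. If $\Theta$ is star-shaped, rescaling about its centre gives
$$R^G_{T/a}(\Theta,f)\le aR^G_T(\Theta,f),\qquad a\ge1.\tag{3}$$
Now let $\epsilon\to0$. ∎

In particular, (2) holds for the Sobolev balls $W_{m,p}(C)\cap\mathcal H$ of [1], whenever $1\le p\le\infty$ and $m>2/\min(p,2)-1/2$. They are convex and lie in a ball $\mathcal B$. Their Gaussian risk is $O(r_T)$ by Lemma 3 below. The matching lower bound is the usual Assouad argument: take of order $M_*^2$ disjoint bumps, with height a small multiple of $M_*^{-m}$, inside a fundamental domain of the symmetries, and symmetrize them.

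To prove Theorem 1, we simulate each model from the other with an error $o(Tr_T)$ in relative entropy. This error need not be bounded, so it gives no control in total variation. The following lemma shows that it nevertheless suffices for quadratic risks. Its proof combines exponential weighting [11] and sample splitting [12] with Marton's transportation argument [13].

We use the entropy inequality
$$E_P\varphi\le\mathrm{KL}(P|Q)+\log E_Qe^\varphi .$$
We also use Talagrand's inequality [14]: a law $\nu$ on $\mathbf R^{\mathbf N}$ can be coupled with the standard Gaussian law $\Gamma$ at mean squared $\ell_2$ distance at most $2\mathrm{KL}(\nu|\Gamma)$.

**Lemma 1** *Let $f$ be even, continuous and positive, and let $0<\epsilon<1$. Let $\tilde g$ be an estimator in $\mathcal G_{T/(1+\epsilon)}$, whose output has law $Q_g$. Let $\Gamma_g$ be the law of the observation in $\mathcal G_T$. There is an estimator $g^*$ such that, for all $g\in\mathcal H$, all laws $P$ on $\mathcal H$ and all laws $P'$ of the observation,*
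$$E_{P'}\|g^*-g\|^2\le(1+\epsilon)\int\|h-g\|^2P(dh)+\frac{C_\epsilon\|F\|_\infty}{T}\big[\mathrm{KL}(P|Q_g)+\mathrm{KL}(P'|\Gamma_g)\big].$$

**Proof:** Call the two entropies $D$ and $D'$. We may assume that the right side is finite. Split $Y$ into $Y_1,Y_2$, with $T_1=T/(1+\epsilon/2)$ and $T_2=T-T_1$. Let $\pi_y$ be the law of $\tilde g(y+(3\epsilon F/T)^{1/2}W')$, with $W'$ an independent white noise. Then $Q_g=\int\pi_y\,\Gamma^1(dy)$, where $\Gamma^1$ is the law of $Y_1$ under $\Gamma_g$.

Put $\eta=\epsilon/3$ and $\tau=12\|F\|_\infty/(\eta T_2)$. Draw $g^*$ from
$$\hat\rho(dh)\propto\exp\{(2\langle Y_2,h\rangle-\|h\|^2)/\tau\}\,\pi_{Y_1}(dh).$$
Pairings with $Y_2$ are almost sure limits of partial sums. This rule does not depend on $g$, $P$ or $P'$.

Write $\ell(h)=\|h-g\|^2$ and $\zeta(h)=2\langle Y_2-g,h-g\rangle$. For any probability kernel $\rho=\rho_{Y_1}$, set
$$Z=\int e^{(\zeta-\ell)/\tau}d\pi_{Y_1},\qquad Z'=\int e^{(\zeta-\eta\ell)/\tau}d\pi_{Y_1},\qquad Z''=\int e^{(-\zeta-\eta\ell)/\tau}d\rho .$$
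Under $\Gamma_g$, the variable $\zeta(h)$ is centred Gaussian, independent of $Y_1$, with variance at most $2\eta\tau\ell(h)$. Thus $Z'$ and $Z''$ have mean at most one, and $0<Z\le Z'<\infty$ almost surely. By the entropy inequality, $E_{P'}\log Z'$ and $E_{P'}\log Z''$ are at most $D'$.

Since $d\hat\rho/d\pi_{Y_1}=e^{(\zeta-\ell)/\tau}/Z$, Jensen's inequality gives
$$(1-\eta)\int\ell\,d\hat\rho\le\tau\log(Z'/Z),$$
$$-\tau\log Z\le(1+\eta)\int\ell\,d\rho+\tau\mathrm{KL}(\rho|\pi_{Y_1})+\tau\log Z''.$$
Therefore
$$(1-\eta)E_{P'}\ell(g^*)\le(1+\eta)E_{P'}\!\int\ell\,d\rho+\tau E_{P'}\mathrm{KL}(\rho|\pi_{Y_1})+2\tau D'.\tag{4}$$

It remains to choose $\rho$. Disintegrate
$$\frac{dP}{dQ_g}(h)\,\Gamma^1(dx)\pi_x(dh)=\nu(dx)\rho^0_x(dh).$$
The marginal law of $h$ is $P$, and the chain rule gives $\mathrm{KL}(\nu|\Gamma^1)+E_\nu\mathrm{KL}(\rho^0_x|\pi_x)=D$. Applying Talagrand's inequality twice, couple $x\sim\nu$ with $Y_1$, distributed as under $P'$, so that
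$$E\|F^{-1/2}(x-Y_1)\|^2\le24(D+D')/T_1 .$$
Take $\rho=E[\rho_x^0\mid Y_1]$. Then $E\int\ell\,d\rho=\int\ell\,dP$. The entropy inequality and data processing for the $\chi^2$ divergence give
$$\mathrm{KL}(\rho_x^0|\pi_y)\le2\mathrm{KL}(\rho_x^0|\pi_x)+\log\int\frac{d\pi_x}{d\pi_y}d\pi_x\le2\mathrm{KL}(\rho_x^0|\pi_x)+\frac T{3\epsilon}\|F^{-1/2}(x-y)\|^2 .$$
By convexity, $E\,\mathrm{KL}(\rho|\pi_{Y_1})\le2D+12(D+D')/\epsilon$. Insert this in (4), and use $(1+\eta)/(1-\eta)\le1+\epsilon$. ∎

## 4 The transfer to the Gaussian model

Let $N=\lceil1/r_T\rceil$ and $n=T-N$. The sample third moments are
$$\hat c(u,v)=\frac1n\sum_{t=1}^nX_tX_{t+u}X_{t+v},\qquad0\le u\le v\le N,$$
extended by symmetry and set to zero elsewhere.

We first need moment bounds in the style of [9]. A centred array $(\xi_t)$ of functions of independent variables is called *stable in $L^q$* if $\|\xi_t-\xi_t^{(j)}\|_q\le d_\xi(t-j)$, with $\Delta_\xi=\sum_i d_\xi(i)<\infty$.

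**Lemma 2** *Let $\xi,\zeta$ be stable in $L^q$, $q\ge2$. For deterministic coefficients $b$:*

- *(i) $\|\sum b_t\xi_t\|_q\le C\Delta_\xi|b|$.*
- *(ii) $|E\xi_t\zeta_{t'}|\le\sum_jd_\xi(t-j)d_\zeta(t'-j)$.*
- *(iii) If $q\ge4$, then $\|\sum b_{tt'}(\xi_t\zeta_{t'}-E\xi_t\zeta_{t'})\|_{q/2}\le C\Delta_\xi\Delta_\zeta|b|$.*
- *(iv) Under Assumption 1, with $\gamma(i)=\sum_j\delta(j)\delta(i+j)$,*
$$\Big\|\sum_{0\le u\le v\le N}b_{uv}(\hat c-c)(u,v)\Big\|_{12}\le\frac C{\sqrt T}\Big\{|b|+\sum|b_{uv}|\big(\gamma(u)+\gamma(v)+\gamma(v-u)\big)\Big\}.$$

**Proof:** The $j$-th martingale difference of a function $R$ has $L^q$ norm at most $\|R-R^{(j)}\|_q$. Orthogonality gives (ii), and Burkholder's inequality gives
$$\|R-ER\|_q^2\le C\sum_j\|R-R^{(j)}\|_q^2.\tag{5}$$
Together with Young's convolution inequality, this proves (i).

For the bilinear form $R$ in (iii), change one factor at a time. By Hölder's inequality and (i),
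$$\|R-R^{(j)}\|_{q/2}\le C\Delta_\zeta\sum_td_\xi(t-j)|b_{t\cdot}|+C\Delta_\xi\sum_td_\zeta(t-j)|b_{\cdot t}|.$$
Apply (5) and Young's inequality.

For (iv), take $R=n\sum b_{uv}\hat c(u,v)$. Then $R-R^{(j)}$ is a sum of three terms of the form $\sum_{t=1}^T(X_t-X_t^{(j)})H_t$. Each $H_t$ is a bilinear form in the arrays $X$ and $X^{(j)}$, whose coefficients are a reindexed part of $b$. Both arrays are stable when $\omega_j$ and its copy are treated as one variable. By (ii) and (iii), $\|H_t\|_{18}$ is at most $C$ times the expression in braces. Hölder's inequality, (5) and Young's inequality finish the proof. ∎

Wavelet thresholding, as in [1, 15], will serve as a preliminary step. Let $2^J\asymp r_T^{-1/(2s)}$ and $B\ge1$. Soft-threshold the moduli of the coefficients $\beta_{jk}$, $j\le J$, at
$$\tau_j=BT^{-1/2}\max(1,2^j/M_*)^{1/4}.$$
Discard the higher levels and project orthogonally on $\mathcal H$. Call the result $g_\circ$. Let $\hat g_\circ$ be obtained in the same way from $\hat c$, or from an observation in $\mathcal G_{aT}$ with $a>0$ fixed.

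**Lemma 3** *Under Assumptions 1–2, in both models,*
$$\|g-g_\circ\|^2\le CB^2r_T,\qquad E\|\hat g_\circ-g_\circ\|^2\le CB^{-2/(m+1)}r_T .$$
*If $B=\log T$ and $M=\lceil B^{12}M_*\rceil$, then $\|(I-P_M)(g-g_\circ)\|^2=o(r_T)$.*

**Proof:** Levels above $J$ have energy $O(2^{-2Jm'})=o(r_T)$. Levels up to $J$ involve only lags of diameter at most $N$, because $s>1/2$. Put $x=2^j/M_*$. The definition of $\mathcal B$ gives
$$T^{p/2}\sum_k|\beta_{jk}|^p\le CM_*^2x^{-m'p}.\tag{6}$$
Since $p\ge1$ and $m'p>1/2$, it follows that
$$\sum_k\min(|\beta_{jk}|,\tau_j)^2\le CB^2r_T\min(x^2,x^{-1/4}).$$
Summing over all levels gives the first claim. Summing over $x\ge B^{12}/C$ gives the last one, since $P_M$ commutes with the projection on $\mathcal H$.

The error $\xi_{jk}$ of an empirical coefficient satisfies $\|\xi_{jk}\|_{12}\le CT^{-1/2}$. For the signal, this follows from Lemma 2(iv) and the Fourier bounds on $\psi_{jk}$. The thresholded values of $\beta_{jk}$ and $\beta_{jk}+\xi_{jk}$ differ by at most
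$$|\xi_{jk}|\big(1_{|\beta_{jk}|>\tau_j/2}+1_{|\xi_{jk}|>\tau_j/2}\big).$$
By (6) and Markov's inequality, level $j$ contributes at most
$$Cr_T\big[\min(x^2,B^{-p}x^{-m'p})+B^{-10}x^2\max(1,x)^{-5/2}\big].$$
Sum over dyadic $x$, using $2+m'p=(m+1)p$. ∎

From now on $B=\log T$ and $M=\lceil B^{12}M_*\rceil\le N$. Since $m>1/2$, we can choose $L=\lceil T^{\kappa_0}\rceil$, with $\kappa_0>0$ so small that
$$L^2\le M,\qquad M^3L^4\le T.\tag{7}$$

**Proposition 1** *Under Assumptions 1–2, the signal can be coupled with a white noise $W$ so that*
$$E\|P_M(\hat c-g)-(6F/T)^{1/2}P_MW\|^2\le CM^2T^{-1-\kappa}.$$

**Proof:** We study $\sqrt{n/6}\,P_M(\hat c-g)$. A change is called negligible if, under some coupling, its mean square is $O(M^2T^{-\kappa})$.

*Finite dependence.* Let $X_t^L=E[X_t\mid\omega_{t-L},\dots,\omega_{t+L}]$. This array is stable with the same bound $\delta$, and $\|X_t-X_t^L\|_{36}\le KL^{-\alpha}$. For each lag, the centred difference between the triple products of $X$ and of $X^L$ is stable in $L^2$, with
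$$\Delta\le C\sum_i\min(L^{-\alpha},\delta(i))\le CL^{-\alpha^2/2}.$$
The last bound follows by cutting the sum at $|i|=L^{\alpha/2}$. By Lemma 2(i), replacing $X$ by $X^L$ is negligible. In the same way, Lemma 2(ii) gives $\|F^L-F\|_\infty\le CL^{-\alpha^2/2}$, where $F^L$ corresponds to $X^L$.

Let $\mathcal R$ be the set of lags with $u>4L$, $v-u>4L$ and $v\le M$, and let $P_{\mathcal R}$ be the projection on their orbits. The other $O(ML)$ coordinates have bounded variances, so they are negligible. We are left with $n^{-1/2}\sum_{t\le n}V_t$, where
$$V_t=(X^L_tX^L_{t+u}X^L_{t+v})_{(u,v)\in\mathcal R},\qquad EV_t=0 .$$

*Covariance.* Consider two triples of times with lags in $\mathcal R$. Each time is within distance $2L$ of at most one other time, which belongs to the other triple. The expectation of the sixfold product factorizes over these pairs and singletons. It vanishes unless all the times are paired, necessarily in their natural order. Hence, with $c_2^L$ the autocovariance of $X^L$,
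$$E\,V_0(u,v)V_i(u',v')=c_2^L(i)\,c_2^L(i+u'-u)\,c_2^L(i+v'-v).\tag{8}$$
The sum over $i$ is the Fourier coefficient of $F^L$ at $(u'-u,v'-v)$. These coefficients vanish beyond diameter $4L$, so the sum equals $\langle F^Le_{uv},e_{u'v'}\rangle$.

*Gaussian approximation.* Form $k\asymp T/(ML)$ blocks of $ML$ consecutive times, separated by gaps of length $2M$. The $O(n/L)$ omitted times are negligible by Lemma 2(i), and so is the change of normalization from $n$ to $kML$. The block sums, divided by $\sqrt{ML}$, are independent copies of a vector $S_0$. Lemma 2(i) gives $E|S_0|^4\le CM^4$.

Truncate $S_0$ at norm $ML$ and recentre it. This changes it by $O(M^2/L^2)$ in mean square. The Gaussian vectors with the two corresponding covariances can be coupled with the same error.

Zhai's theorem [16, Theorem 1.1] concerns $k$ i.i.d. centred vectors in $\mathbf R^d$ of norm at most $b$. It bounds the quadratic Wasserstein distance between their normalized sum and the Gaussian law of the same covariance by $5\sqrt d\,b(1+\log k)/\sqrt k$. Here the square of this bound is
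$$O(M^2\cdot M^3L^3\log^2T/T),$$
which is negligible by (7).

*Identification of the noise.* The covariance of $S_0$ is the sum of (8) with weights $1-|i|/(ML)$, and only $|i|\le2L$ contributes. Bounding row sums shows that it differs from $P_{\mathcal R}FP_{\mathcal R}$ by $O(T^{-\kappa})$ in operator norm. For positive semidefinite matrices,
$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{op}^2\le\|\Sigma-\Sigma'\|_{op}.$$
We may therefore replace the Gaussian vector by $P_{\mathcal R}F^{1/2}W$, and then by $P_MF^{1/2}W$.

Finally, $F^{1/2}$ is $\alpha$-Hölder, so its Fourier coefficients $a_z$ satisfy $\sum\operatorname{diam}(z)^\alpha|a_z|^2\le C$. Thus
$$\|P_MF^{1/2}-F^{1/2}P_M\|_{HS}^2\le C\sum_z|a_z|^2M\min(\operatorname{diam}z,M)\le CM^{2-\alpha}.$$
This change is negligible too, as is the replacement of $n$ by $T$. Gluing the couplings completes the proof. ∎

**Proof of Theorem 1(a):** With an independent white noise $W'$, form
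$$S=P_M\hat c+(I-P_M)\hat g_\circ+(6F/T)^{1/2}(I-P_M)W'.\tag{9}$$
Put $\overline W=P_MW+(I-P_M)W'$ and $Y=g+(6F/T)^{1/2}\overline W$. Then $Y$ follows $\mathcal G_T$. By Lemma 3 and Proposition 1, $E\|S-Y\|^2=o(r_T)$.

Add to $S$ a further independent noise $(3\epsilon F/T)^{1/2}W''$, and call the resulting law $P'$. By convexity, its relative entropy with respect to the law in $\mathcal G_{T/(1+\epsilon/2)}$ is at most
$$CT\,E\|S-Y\|^2=o(Tr_T).$$
Apply Lemma 1 in that model, with $\epsilon/2$ and $P=Q_g$. The estimator $\tilde g$ can be used there after adding noise, because $(1+\epsilon/2)^{-2}\ge1-\epsilon$. ∎

## 5 The transfer back to stationary signals

Quadratic Gaussian models are a known way to simulate signals with a given bispectrum [17]. We need an exact version which works however small the spectral density is.

**Lemma 4** *Let $f_0\in\mathcal A$ be even and strictly positive, let $s>\frac12+\alpha$, and let $R<\infty$. There are $K,C,\delta_0>0$ with the following property. For $w\in\mathcal H$ with $\|w\|_{(s)}\le R$, and real even $\phi$ with $\|\phi\|_{\mathcal A}\le\delta_0$, there is a signal $V^{w,\phi}\in\mathcal P(f_0-\phi,K)$ with bispectrum $w$. These signals have common innovations, and*
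$$\|V_0^{w,\phi}-V_0^{w',\phi'}\|_2\le C(\|w-w'\|+\|\phi-\phi'\|_{L_2}).$$

**Proof:** Put $\delta_0=1/(4\|1/f_0\|_{\mathcal A})$. We add three independent signals, with parameters $\nu,J_0,\pi_0$ chosen below.

For the long lags, let $w_1=(I-P_{J_0})w$. With independent standard Gaussian sequences $Z^1,Z^2$, take
$$\nu(Z^1_t+Z^2_t)+\frac1{6\nu^2}\sum_{u,v}w_1(u,v)Z^1_{t+u}Z^2_{t+v}.$$
By parity in $Z^1$ and in $Z^2$, a nonzero third moment uses each of the three terms once. The six arrangements give the bispectrum $w_1$. For $\frac12+\alpha<s'<s$, the weighted dependence sum of Assumption 1 is at most
$$C\nu+C\nu^{-2}\sum_u(1+|u|)^\alpha|w_1(u,\cdot)|\le C\nu+CR\nu^{-2}J_0^{s'-s}.$$
Here we used the Cauchy–Schwarz inequality and the equivalence of moments of Gaussian polynomials.

For each $(u,v)\in\mathbf Z^2$ of diameter at most $J_0$, take a separate i.i.d. sequence of triples
$$(\xi^1_t,\xi^2_t,\xi^3_t)=\pi_0^{-1/3}\chi_t(\sigma_t,\sigma'_t,\sigma_t\sigma'_t).$$
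Here $\chi_t$ is Bernoulli$(\pi_0)$, $\sigma_t$ and $\sigma_t'$ are uniform signs, and all are independent. The only nonzero third moment is $E\xi^1_t\xi^2_t\xi^3_t=1$. Hence the sum over these lags of
$$\tfrac16w(u,v)\xi^1_t+\xi^2_{t-u}+\xi^3_{t-v}$$
has bispectrum $P_{J_0}w$. Each $\xi^i_t$ is bounded and has variance $\pi_0^{1/3}$.

Let $V^w$ be the sum of these two signals, and let $f_w$ be its spectral density. Choose $\nu$ small, then $J_0$ large, then $\pi_0$ small. Lemma 2(ii) with $q=2$ then gives $\|f_w\|_{\mathcal A}\le\delta_0$, uniformly in $w$. The construction is affine in $w$, and
$$\|f_w^{1/2}-f_{w'}^{1/2}\|_{L_2}\le\|V^w_0-V^{w'}_0\|_2\le C\|w-w'\|.$$

Finally, add a Gaussian moving average with transfer function $(f_0-\phi-f_w)^{1/2}$. This function is uniformly bounded in $\mathcal A$, by the Wiener–Lévy theorem for $f_0^{1/2}$ and the binomial series. It is Lipschitz in $(w,\phi)$ for the $L_2$ norms, since $f_0-\phi-f_w\ge f_0/2$. ∎

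**Proposition 2** *Under Assumption 2, for each $0<\epsilon<1$ there are $K$, signals $X^{T,g}\in\mathcal P(f,K)$ with bispectrum $g\in\mathcal B$, and a randomization of $\mathcal G_{(1+\epsilon)T}$ not depending on $g$, whose output $X'\in\mathbf R^T$ satisfies*
$$\mathrm{KL}\big(\mathrm{law}(X_1^{T,g},\dots,X_T^{T,g})\,\big|\,\mathrm{law}(X')\big)=o(Tr_T).$$

**Proof:** The main component of the signal will carry almost all its power, together with the part of $g$ that is hard to estimate. Lemma 4 will supply the rest.

*Step 1: the signal.* Choose an even positive trigonometric polynomial $a$ with $a^2<f$, such that $A=a(\lambda_1)a(\lambda_2)a(\lambda_1+\lambda_2)$ satisfies
$$F/A^2\le(1+\epsilon/2)/(1+\epsilon/4).\tag{10}$$
Put $c_0=\frac12\min(f-a^2)$ and $f_0=f-a^2-c_0$.

Let $h=A^{-1}(g-g_\circ)$. For $0<u<v\le2M$, let $\theta_{uv}$ be its Fourier coefficient at $(-u,-v)$. Put $\rho=M^{1/2}|\theta|$. By Lemma 3, and since $\frac12+\alpha<s<m$,
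$$|\theta|^2\le Cr_T\log^2T,\qquad M^\alpha\rho\le M^s|\theta|\le CT^{-\kappa}.\tag{11}$$
For a sequence $x$, write $\Phi_t(x)=(x_{t-u}x_{t-v})_{0<u<v\le2M}$. With $Z$ a standard Gaussian sequence, define
$$Q_t=\langle\theta,\Phi_t(Z)\rangle,\qquad U_t=Z_t+Q_t .$$
Then $\|Q_t\|_2=|\theta|$. In each $L^q$, the array $Q$ is stable, with $d_Q$ supported on $[1,2M]$ and $\Delta_Q\le C\rho$.

Let $\Pi$ be the projection on lags of diameter at most $2M$ whose three times are distinct. By parity, $U$ has spectral density $1+f_Q$ and bispectrum $g_U=\Pi h+g_Q$. Lemma 2(iii) gives
$$\Big|\sum b_{uv}EQ_0Q_uQ_v\Big|\le C|\theta|\rho^2|b|,$$
so $\|g_Q\|\le C\rho^2|\theta|$.

Set $w=g-Ag_U$ and $\phi=a^2f_Q$. The lags of $g_U$ have diameter at most $4M$. Hence (11) gives $\|w\|_{(s)}\le R$, where $R=1+\sup_{\mathcal B}\|\cdot\|_{(s)}$. It also gives
$$\|\phi\|_{\mathcal A}\le C(M^\alpha\rho)^2\to0,\qquad\|\phi\|_{L_2}^2\le C\|f_Q\|_\infty|\theta|^2=o(r_T).$$
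With independent components, and $Z^0$ another standard Gaussian sequence, define
$$X^{T,g}=a*U+V^{w,\phi}+\sqrt{c_0}\,Z^0,\tag{12}$$
where $a*U$ is $U$ filtered by $a$. This signal has spectral density exactly $f$ and bispectrum exactly $g$. It satisfies Assumption 1 with a constant independent of $T$ and $g$.

*Step 2: the last two terms of (12).* Split the Gaussian observation into $Y_1$ from $\mathcal G_{\epsilon T/2}$ and $Y_2$ from $\mathcal G_{(1+\epsilon/2)T}$. Compute $\hat g_\circ$ from $Y_1$. The projection $\Pi'=P_{2M}-\Pi$ has rank $O(M)$, and
$$w=g_\circ+A\Pi'h+A(I-P_{2M})h-Ag_Q .$$
Since $A^{-1}$ is smooth, $\|(I-P_{2M})A^{-1}P_M\|_{op}=O(1/M)$. By Lemma 3 and (11), the last two terms therefore have squared norm $o(r_T)$.

Let $\hat w$ be the nearest point of the convex set $\{\|\cdot\|_{(s)}\le R\}$ to
$$\hat g_\circ+A\Pi'A^{-1}(Y_1-\hat g_\circ).$$
Then $E\|\hat w-w\|^2=o(r_T)+O(M/T)=o(r_T)$. Simulate $V^{\hat w,0}+\sqrt{c_0}Z^0$ with fresh innovations. Given $Y_1$, convexity bounds the relative entropy of $T$ samples of $V^{w,\phi}+\sqrt{c_0}Z^0$ with respect to this simulation by
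$$\frac T{2c_0}\|V_0^{w,\phi}-V_0^{\hat w,0}\|_2^2.\tag{13}$$
By Lemma 4, the expectation of (13) is $o(Tr_T)$.

*Step 3: simulation of $U$.* Put $T'=(1+\epsilon/4)T$. Given $Y_1$, consider the Fourier coefficients of $A^{-1}(Y_2-\hat g_\circ)$ at the lags defining $\theta$. They form a Gaussian vector with mean $\theta'$, where $|\theta'-\theta|\le C\|\hat g_\circ-g_\circ\|$. Each coefficient is a basis coordinate divided by $\sqrt6$, so by (10) the covariance is at most $I/T'$. After adding noise, we have a sample from $N(\theta',I/T')$.

Let $\mathcal I$ be the interval of $T+O(1)$ times needed to compute $a*U$ on $[1,T]$. Define a sequence $U'$ by taking $2M$ independent standard Gaussian values before $\mathcal I$, and then, for $t\in\mathcal I$,
$$U'_t=\chi_t\langle\theta',\Phi_t(U')\rangle+Z'_t,\qquad\chi_t=1\Big\{\sum_{i\in\mathcal I,\,i\le t}\Phi_i(U')\Phi_i(U')^\top\le T'I\Big\}.\tag{14}$$
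Here $Z'$ is a standard Gaussian sequence.

The sequence $U'$ can be generated exactly from our sample, without knowing $\theta'$. (An analogous fact underlies adaptive Gaussian composition in differential privacy [18].) Indeed, let $\Lambda=T'I-\sum\chi_t\Phi_t\Phi_t^\top\ge0$, and append to (14) an observation $z\sim N(\Lambda\theta',\Lambda)$. The likelihood ratio with respect to $\theta'=0$ is
$$\exp\{\langle\theta',\Sigma\rangle-T'|\theta'|^2/2\},\qquad\Sigma=z+\sum\chi_tU'_t\Phi_t(U').$$
Thus $\Sigma$ is sufficient. As the likelihood ratio has mean one for every $\theta'$, the law of $\Sigma/T'$ is $N(\theta',I/T')$. It is then enough to draw $U'$ from its conditional law given $\Sigma$.

*Step 4: comparison of $U$ and $U'$.* Let $\widetilde Q_t=Q_t1_{t\in\mathcal I}$ and $\widetilde U=Z+\widetilde Q$. For every deterministic $b$,
$$\|\langle b,\Phi_t(\widetilde U)-\Phi_t(Z)\rangle\|_2\le C\rho|b|.\tag{15}$$
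The centred part is bounded by Lemma 2(iii). The products $Z\widetilde Q$ have mean zero by parity. The products $\widetilde Q\widetilde Q$ contribute a mean of at most $CM|\theta|^2|b|=C\rho^2|b|$. Since $E\Phi_t(Z)\Phi_t(Z)^\top=I$, it follows from (15) that
$$E\Phi_t(\widetilde U)\Phi_t(\widetilde U)^\top\le(1+C\rho)^2I .$$

We claim that, along $\widetilde U$, all the $\chi_t$ equal one with probability $1-O(1/T)$. Every moment of $\widetilde U_t$ is bounded. So, outside an event of probability $O(1/T)$, we have $|\Phi_t(\widetilde U)|^2\le M^2L$ for all $t\in\mathcal I$. Truncate at this level. Within each residue class of $t$ modulo $4M$, the vectors $\Phi_t(\widetilde U)$ are independent.

The matrix Chernoff bound [19, Theorem 1.1] concerns independent positive semidefinite $d\times d$ matrices of norm at most $R_0$, whose sum has mean at most $\mu I$. For $0<x<1$, the norm of the sum exceeds $(1+x)\mu$ with probability at most $d\exp(-x^2\mu/3R_0)$. Apply it to each class, with
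$$x=\epsilon/8,\qquad R_0=M^2L,\qquad \mu=(1+C\rho)^2\lceil|\mathcal I|/4M\rceil .$$
By (7), $\mu/R_0\ge L^3/4$. Also $4M(1+x)\mu\le T'$. This proves the claim.

The past of $\widetilde U$, including its $2M$ initial values, determines the corresponding past of $Z$ recursively. Given that past, $\widetilde U_t$ therefore has law $N(Q_t,1)$. By the chain rule, (15), the claim and $\|Q_t\|_4\le C|\theta|$, the relative entropy of $\widetilde U$ with respect to $U'$, given $Y_1$, is
$$\frac12\sum_{t\in\mathcal I}E\big(Q_t-\chi_t\langle\theta',\Phi_t(\widetilde U)\rangle\big)^2\le CT\big[(\rho^2+T^{-1/2})|\theta|^2+|\theta'-\theta|^2\big].\tag{16}$$
Its expectation is $o(Tr_T)$, by (11) and Lemma 3.

Finally, output $X'=a*U'+V^{\hat w,0}+\sqrt{c_0}Z^0$. Given $Y_1$, the two simulations are independent, so the bounds (13) and (16) add. Data processing, and convexity in the average over $Y_1$, complete the proof. ∎

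**Proof of Theorem 1(b):** Apply Proposition 2 with $\epsilon/3$. Then $\hat g(X')$ is an estimator in $\mathcal G_{(1+\epsilon/3)T}$. Let $Q_g$ be its law, and let $P$ be the law of $\hat g(X^{T,g})$. By data processing, $\mathrm{KL}(P|Q_g)=o(Tr_T)$. Apply Lemma 1 with $\epsilon/3$ and $P'=\Gamma_g$, and note that $(1+\epsilon/3)^2\le1+\epsilon$. ∎

## 6 Further improvement of the estimator

The statistic (9) uses $f$. For minimax estimation this knowledge is unnecessary.

**Theorem 2** *Let $m,p,\alpha$ be as in Assumption 2, let $\Theta\subset\mathcal B$ be star-shaped, and fix $K$ and $f_->0$. There is an estimator, not depending on $f$, such that*
$$E\|\hat g-g\|^2\le R_T^G(\Theta,f)+o(r_T)$$
*uniformly over signals satisfying Assumption 1 with $f\ge f_-$ and $g\in\Theta$.*

**Proof:** The bounds of Section 4 are uniform over these spectral densities. Let $\eta_T=(\log T)^{-13}$ and $L_0=\lceil\eta_T^{-1/\alpha}\rceil$. Clip the sample autocovariances up to lag $L_0$ to $[-K^2,K^2]$, and round them to multiples of $\eta_T/L_0$. Let $\hat f$ be the maximum of $f_-$ and the resulting trigonometric polynomial.

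The logarithm of the number of possible values of $\hat f$ is $O(\log^CT)$. By Lemma 2(iii) and Chebyshev's inequality, $\|\hat f-f\|_\infty\le C\eta_T$ except with probability $O(T^{-1}\log^CT)=o(r_T)$. Call a value $\varphi$ of $\hat f$ good if it satisfies this inequality.

Define $S_\varphi$ and $Y_\varphi$ as in the proof of Theorem 1(a), with $\varphi$ in place of $f$ and the same $\overline W$. For good $\varphi$,
$$\|S_\varphi-Y_\varphi\|\le\|S-Y\|+C\eta_TT^{-1/2}\|P_MW\|,$$
and the right side has mean square $o(r_T)$.

Let $p_\varphi=\Pr(\hat f=\varphi)$. Given $\hat f=\varphi$, the law of $\overline W$ has density at most $1/p_\varphi$ with respect to white noise. After the extra noise is added, the conditional law of $S_\varphi$ therefore has relative entropy at most
$$\log(1/p_\varphi)+CT\,E\big[\|S_\varphi-Y_\varphi\|^2\mid\hat f=\varphi\big]$$
with respect to the Gaussian model for $\varphi$. The sum of these bounds over good values, with weights $p_\varphi$, is $o(Tr_T)$.

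When $\hat f=\varphi$, apply Lemma 1 to an estimator that is minimax within $1/T$ for $\varphi$. Project the result on the bounded closed convex set $\mathcal B$, so that bad values contribute $o(r_T)$. For good values, (3) and addition of noise give $R_T^G(\Theta,\varphi)\le(1+C\eta_T)R^G_T(\Theta,f)$. For $\epsilon\le1/2$, the risk is thus at most $(1+C\epsilon)R_T^G(\Theta,f)+o(r_T)$. Since $R_T^G(\Theta,f)=O(r_T)$, it remains to let $\epsilon$ tend to zero slowly. ∎

## 7 The smoothness threshold

For $p=2$, Theorem 1 covers every $m>1/2$, with $\alpha$ small enough. Below this value, weak dependence itself restricts the bispectrum enough to make estimation easier than in white noise.

**Proposition 3** *Let $p=2$ and $0<m<1/2$. For any $\alpha\in(0,1)$, any $K$ and any even positive $f\in\mathcal A$,*
$$R_T(\mathcal B,f,K)=o(r_T),\qquad\liminf R_T^G(\mathcal B,f)/r_T>0 .$$

**Proof:** The Gaussian bound is the Assouad argument of Section 3. For the signal, let $D_j$ be the martingale differences of $X_0$. Since $E\,D_j(X_uX_v)^{(j)}=0$, we have $c=c'+c''$, where
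$$c'(u,v)=\sum_jE\,D_j(X_u-X_u^{(j)})X_v,\qquad c''(u,v)=\sum_jE\,D_jX_u^{(j)}(X_v-X_v^{(j)}).$$
Duality and Lemma 2(i) give $|c'(u,\cdot)|\le C\gamma(u)$ and $|c''(\cdot,v)|\le C\gamma(v)$. Thus $c$ belongs to the convex set of arrays $c'+c''$ with
$$\sum_u|c'(u,\cdot)|+\sum_v|c''(\cdot,v)|\le C.\tag{17}$$

Restrict all arrays to $[-N_1,N_1]^2$, where $N_1=\lceil M_*\log T\rceil$. The squared bias is $O(N_1^{-2m})=o(r_T)$. Compute $\hat c$ with $N=2N_1$, and let $\tilde c$ be its projection on the set (17).

Put $\xi=\hat c-c$ and $x=(N_1/T)^{1/2}\log^2T$. Let $\xi'$ retain the entries of $\xi$ lying in a row or column of norm greater than $x$. Each row and column has fourth moment $O(N_1^2/T^2)$, so
$$E|\xi'|^2\le CN_1^2/(T\log^4T)=o(r_T).$$
All rows and columns of $\xi-\xi'$ have norm at most $x$. By the projection property and (17),
$$|\tilde c-c|^2\le\langle\xi,\tilde c-c\rangle\le Cx+|\xi'|\,|\tilde c-c| .$$
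Hence $E|\tilde c-c|^2\le Cx+o(r_T)$. Finally, $x=O(r_TM_*^{m-1/2}\log^3T)=o(r_T)$. Projecting $\tilde c$ on $\mathcal H$ gives the required estimator. ∎
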